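# Sharp parameter conditions and last-iterate rates for Newton-type inertial algorithms with potential and nonpotential operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Working in a Hilbert space, we revisit the three inertial algorithms introduced by Adly, Attouch and Vo for finding a zero of ∂f + B, with f convex and B maximally monotone. One of the two operators is assumed single-valued and Lipschitz continuous on bounded sets. We obtain explicit necessary and sufficient conditions on the parameters for weak convergence on all problems of the class considered. They cover every step size for the implicit algorithm, and for the splitting algorithm that is explicit in a cocoercive B. For the splitting algorithm that is explicit in a Lipschitz ∇f, they cover the step sizes not exceeding the Hessian damping coefficient, and we show that they cease to be sufficient beyond this range. When B is treated implicitly, it need not be cocoercive. Under these conditions, the velocity and the residual at the last iterate are o(k^{-1/2}), except on the critical damping surface, where they are o(k^{-1/4}). In infinite dimension, neither rate can be improved for these algorithms.

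## 1 Introduction and preliminary results

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in A(x):=\partial f(x)+B(x), \tag{1.1}$$

in which a potential operator $\partial f$ is coupled with a monotone operator $B$ that need not derive from a potential.

### 1.1 General presentation

Adly, Attouch and Vo [2] approached (1.1) through the system

$$\ddot x+\gamma\dot x+\nabla f(x)+B(x)+\beta_f\nabla^2f(x)\dot x+\beta_bB'(x)\dot x=0,\tag{DINAM}$$

and derived three algorithms from it in [3]. We call an operator *regular* if it is single-valued, everywhere defined and Lipschitz continuous on bounded sets. Our standing assumptions are the following.

- **(A1)** $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- **(A2)** $B$ is maximally monotone, and $\lambda\ge0$ satisfies $\langle y-y',x-x'\rangle\ge\lambda\|y-y'\|^2$ whenever $y\in B(x)$, $y'\in B(x')$.
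- **(A3)** $h,\gamma>0$ and $\beta_f,\beta_b\ge0$.
- **(A4)** At least one of $\partial f$, $B$ is regular, and $S:=A^{-1}(0)\neq\emptyset$.

For $\lambda=0$, (A2) allows any maximally monotone operator. For $\lambda>0$, $B$ is $\lambda$-cocoercive, hence regular.

By a *triple* we mean $(x,y,z)$ with $y\in B(x)$ and $z\in\partial f(x)$. Starting from triples of index $0$ and $1$, the algorithms generate triples $(x_k,y_k,z_k)$. With

$$Y_k=y_k+\tfrac{\beta_b}{h}(y_k-y_{k-1}),\qquad Z_k=z_k+\tfrac{\beta_f}{h}(z_k-z_{k-1}),$$

they read, for $k\ge1$,

$$\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}+\gamma\,\frac{x_{k+1}-x_k}{h}=
\begin{cases}
-Z_{k+1}-Y_{k+1}&\text{(DINAAM)},\\
-Z_{k}-Y_{k+1}&\text{(DINAAM-split)},\\
-Z_{k+1}-Y_{k}&\text{(DINAAM-split-var)}.
\end{cases}\tag{1.2}$$

For (DINAAM-split) we always assume that $\nabla f$ is $L$-Lipschitz on $\mathcal H$, with $L>0$. For (DINAAM-split-var) we always assume $\lambda>0$. Each step evaluates one resolvent of a maximally monotone operator, so the sequences are well defined.

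Theorems 3.1, 4.1 and 5.1 of [3] establish weak convergence for sufficiently small $h$, provided that both operators are regular, $\beta_f>0$, and

$$\lambda\gamma>\frac{(\beta_b-\beta_f)^2}{4\beta_f}+\frac12\Big(\beta_b+\frac1\gamma\Big)+\frac12\sqrt{\Big(\beta_b+\frac1\gamma\Big)^2+\frac{(\beta_b-\beta_f)^2}{\gamma\beta_f}}.\tag{1.3}$$

They give no rate for the last iterate.

Fix $h,\gamma,\beta_f,\beta_b,\lambda$, and $L$ where relevant. We call an algorithm *universally convergent* if $(x_k)$ converges weakly to a point of $S$ for all $\mathcal H,f,B$ as above and all initial triples. We prove the following characterizations.

| Algorithm | Damping margin $\Delta$ | Universally convergent if and only if |
|---|---|---|
| (DINAAM) | $\lambda\gamma^2+\gamma\beta_b+\frac{\gamma h}2-1$ | $\Delta\ge0$ |
| (DINAAM-split), for $h\le\beta_f$ | $\lambda\gamma^2+\gamma\beta_b+\frac{\gamma h}2-1$ | $\Delta\ge0$ and $Lh(h+2\beta_f)<2(2+\gamma h)$ |
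| (DINAAM-split-var) | $\lambda\gamma^2+\gamma\beta_b-\frac{\gamma h}2-1$ | $\Delta\ge0$ and $h(h+2\beta_b)<2\lambda(2+\gamma h)$ |

In these regions, $\|x_k-x_{k-1}\|$ and $\|y_k+z_k\|$ are $o(k^{-1/2})$ if $\Delta>0$, and $o(k^{-1/4})$ if $\Delta=0$.

Condition (1.3) forces $\lambda\gamma^2>1+\gamma\beta_b$, so it asks for more cocoercivity as the Newton correction grows. The table shows that the correction actually compensates for a lack of cocoercivity. It also shows that the damping margin does not depend on $\beta_f$.

### 1.2 Historical aspects: the potential case

Hessian-driven damping was studied by Alvarez, Attouch, Bolte and Redont [5]. Attouch, Chbani, Fadili and Riahi [6] turned it into first-order algorithms containing a difference of consecutive gradients. Adly [1] recently refined their sufficient parameter condition.

Necessary conditions are more delicate, because quadratic functions need not be the worst case. For the heavy ball method on smooth strongly convex functions, Goujaud, Taylor and Dieuleveut [11] constructed cycles on regular polygons, and Pasechnyuk-Vilensky and Takáč [18] obtained an exact spectral criterion. We borrow the polygonal construction in Section 4.2.

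### 1.3 Historical aspects: the nonpotential case

The inertial proximal algorithm for monotone operators is due to Alvarez and Attouch [4], and Moudafi and Oliny [16] added a cocoercive forward term. For (DINAM) with $\beta_f=\beta_b=0$, Attouch and Maingé [7] proved convergence when $\lambda\gamma^2>1$. Differences of consecutive forward evaluations also appear in the method of Malitsky and Tam [15].

With time-dependent coefficients, a correction term can yield the faster residual rate $O(1/k)$; see Kim [12]. Our optimality statements concern the constant-coefficient algorithms (1.2), for which [3] is the closest work. The case of a general maximally monotone $B$ is raised as a question in its conclusion.

### 1.4 Link with multiplier methods

Our estimates use the multipliers of O'Shea and Younis [17], Zames and Falb [21], and Willems and Brockett [20], together with the classical device of factorizing a multiplier before truncating in time. Lessard, Recht and Packard [14] brought these tools into optimization. See [10] for problems without strong convexity.

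Last-iterate rates are usually deduced from nonexpansiveness, which makes the summable squared residuals monotone [8, 9]. The multipliers do not provide this property, since their positivity fails in general for differences of two trajectories [13]. We use instead the fact that they remain admissible after a suitable filtering which removes constant sequences (Lemma 2.3). This lets us compare a trajectory with one of its own past iterates in place of a solution. The result is that the residual is nonincreasing up to a constant factor.

### 1.5 Contents

Section 2 puts the algorithms in a common form and collects the tools. Section 3 contains the energy analysis shared by all three, and treats (DINAAM). Sections 4 and 5 treat the splitting algorithms. Section 6 shows that the rates are optimal.

## 2 A common form of the algorithms

In all proofs we take $h=1$. This amounts to replacing

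$$(f,B,\gamma,\beta_f,\beta_b,\lambda,L)\quad\text{by}\quad(h^2f,\,h^2B,\,\gamma h,\,\beta_f/h,\,\beta_b/h,\,\lambda/h^2,\,h^2L),$$

which changes neither $(x_k)$, nor $\Delta$, nor the conditions in the table. We write $a,b$ for the rescaled $\beta_f,\beta_b$.

Let $\zeta$ be the delay, $(\zeta u)_k=u_{k-1}$, and set $D=1-\zeta$ and $P=D(D+\gamma)$. Then (1.2) becomes

$$(Px+Fz+Gy)_k=0\qquad(k\ge2),\tag{2.1}$$

where $F$, $G$ and an auxiliary constant $\mu$ are as follows.

| | $F$ | $G$ | $\mu$ |
|---|---|---|---|
| (DINAAM) | $1+aD$ | $1+bD$ | $0$ |
| (DINAAM-split) | $\zeta(1+aD)$ | $1+bD$ | $1/L$ |
| (DINAAM-split-var) | $1+aD$ | $\zeta(1+bD)$ | $0$ |

Through the transform $\hat u(\zeta)=\sum_ku_k\zeta^k$, with values in the complexification of $\mathcal H$, we also regard $\zeta$ as a complex variable. For $|\zeta|=1$, put $t=|D|^2\in[0,4]$, so that $t=4$ corresponds to $\zeta=-1$. We shall repeatedly use

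$$D+\bar D=t,\qquad \zeta\bar D=-D,\qquad D^2=-t\zeta=t(D-1),\qquad(\operatorname{Im}D)^2=t(1-t/4).$$

### 2.1 Rotations

Set $\Phi=\lambda+\operatorname{Re}(G/P)$. On the unit circle, the identities above give

$$|P|^2=t\big(\gamma^2+(1+\gamma)t\big),\qquad |P|^2\Phi=t(\Delta+\Delta_1t).\tag{2.2}$$

Here $\Delta_1=\lambda(1+\gamma)+(1+b)/2$ for the first two algorithms, and $\Delta_1=(1+\gamma)(\lambda-b/2)$ for the third.

**Lemma 2.1.** *Let $\xi\in\mathbb C\setminus\{0\}$ satisfy $P(\xi)G(\xi)\ne0$ and $\Phi(\xi)\le0$. On $\mathcal H=\mathbb C\simeq\mathbb R^2$, take $f=0$ and $B(x)=wx$, where $w=-P(\xi)/G(\xi)$. Then the standing assumptions hold, and $x_k=\xi^{-k}$ solves (2.1). In particular, none of the algorithms is universally convergent if $\Delta<0$.*

*Proof.* Since $\zeta x=\xi x$, equation (2.1) holds. Assumption (A2) reads $\operatorname{Re}(1/w)\ge\lambda$, which is $\Phi(\xi)\le0$. If $\Delta<0$, then by (2.2) we can take $\xi\ne1$ on the unit circle, close to $1$. The resulting sequence does not converge. ∎

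### 2.2 Multipliers

A function on the unit circle is *admissible* if it has the form

$$M=m_0+\sum_{j\in\mathbb Z\setminus\{0\}}m_j(1-\zeta^j),\qquad m_j\ge0,\quad\sum_j m_j<\infty.$$

Equivalently, its Fourier coefficients are real and summable, those of nonzero index are nonpositive, and $M(1)\ge0$. Such a function satisfies $\operatorname{Re}M\ge M(1)$. It is *symmetric* if $m_j=m_{-j}$.

Since $t=2-\zeta-\zeta^{-1}$ and $t(4-t)=2-\zeta^2-\zeta^{-2}$, we have the following test.

**(T)** A concave polynomial in $t$ of degree at most two, equal to $1$ at $t=0$ and at least $1$ at $t=4$, is admissible and symmetric.

The next lemma is classical [17, 20, 21]. We prove it in our setting.

**Lemma 2.2.** *Suppose that $(0,0,0)$ is a triple, and let $x,y,z\in\ell^2(\mathbb Z;\mathcal H)$ form a sequence of triples. If $M,N$ are admissible and $N$ is symmetric, then*

$$\langle Mz,x-\mu z\rangle_{\ell^2}\ge M(1)\langle z,x-\mu z\rangle_{\ell^2},\qquad \langle Ny,x-\lambda y\rangle_{\ell^2}\ge N(1)\langle y,x-\lambda y\rangle_{\ell^2}.$$

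*Proof.* Normalize $f(0)=0$. The function $\chi=f^*-\frac\mu2\|\cdot\|^2$ is convex, with $\chi(0)=0$, $0\in\partial\chi(0)$ and $x_k-\mu z_k\in\partial\chi(z_k)$. Thus $0\le\chi(z_k)\le\langle z_k,x_k-\mu z_k\rangle$, and $(\chi(z_k))$ is summable. Summing

$$\langle z_k-z_{k-j},x_k-\mu z_k\rangle\ge\chi(z_k)-\chi(z_{k-j})$$

over $k$ gives $\langle(1-\zeta^j)z,x-\mu z\rangle_{\ell^2}\ge0$, whence the first inequality. The second follows from (A2), because

$$\langle(2-\zeta^j-\zeta^{-j})y,x-\lambda y\rangle_{\ell^2}=\langle(1-\zeta^j)y,(1-\zeta^j)(x-\lambda y)\rangle_{\ell^2}\ge0.\qquad∎$$

**Lemma 2.3.** *Let $M$ be an admissible Laurent polynomial with $M(1)=1$. For every $\rho\in(0,1)$ close enough to $1$ and every $\sigma\in[\rho,1]$, the function $|\Omega_\sigma|^2M$ is admissible, where*

$$\Omega_\sigma=\frac{1-\sigma\zeta}{1-\rho\zeta}.$$

*Proof.* Put $s_\sigma=(1-\sigma)^2/\sigma$, so that $s_\sigma\le s_\rho$. Since $|1-\sigma\zeta|^2=\sigma(t+s_\sigma)$,

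$$|\Omega_\sigma|^2M=\frac\sigma\rho\Big(M-(s_\rho-s_\sigma)\frac{M}{t+s_\rho}\Big),\qquad\frac1{t+s_\rho}=\frac{\rho}{1-\rho^2}\sum_{j\in\mathbb Z}\rho^{|j|}\zeta^j.$$

Write $M=\sum_iM_i\zeta^i$. The $j$-th coefficient of $M/(t+s_\rho)$ has the sign of the finite sum $\sum_iM_i\rho^{|j-i|-|j|}$. As $\big||j-i|-|j|\big|\le|i|$, this sum tends to $M(1)=1$ when $\rho\to1$, uniformly in $j$. So for $\rho$ near $1$, the coefficients of nonzero index of $|\Omega_\sigma|^2M$ are nonpositive. Its value at $1$ is $\Omega_\sigma(1)^2\ge0$. ∎

**Definition 2.4.** Suppose $\Delta\ge0$. A *certificate* for (2.1) consists of numbers $c\ge0$, $\eta\in[0,\frac14)$, $\kappa>0$ and admissible Laurent polynomials $M,N$, with $N$ symmetric and $M(1)=N(1)=1$, such that on the unit circle

$$\nu\operatorname{Re}(\bar KP)-\frac{|\nu\bar KG-N|^2}{4\lambda N}-\frac{|\nu\bar KF-M|^2}{4\mu\operatorname{Re}M}\ \ge\ \kappa(\Delta t+t^2),\tag{2.3}$$

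where $K=1+cD$ and $\nu=1-\eta t$. If $\lambda=0$ or $\mu=0$, the corresponding numerator must vanish identically, and that term is omitted.

We always write $e=1+c$. From $\bar KP=(et+\gamma)D+(c\gamma-1)t$ we get

$$\operatorname{Re}(\bar KP)=\big(\gamma(e-\tfrac12)-1\big)t+\tfrac e2t^2.\tag{2.4}$$

## 3 The inertial proximal algorithm

For each algorithm, set

$$v_k=x_k-x_{k-1},\qquad r_k=y_k+z_k\in A(x_k),\qquad R_k=\|v_k\|+\|r_k\|+\|r_{k-1}\|.$$

Let $\theta=\frac12$ if $\Delta>0$, and $\theta=\frac14$ if $\Delta=0$. By *the regular operator* we mean $\nabla f$ for (DINAAM-split), $B$ for (DINAAM-split-var), and one given by (A4) for (DINAAM).

**Theorem 3.1.** *Under (A1)–(A4), (DINAAM) is universally convergent if and only if*

$$\Delta=\lambda\gamma^2+\gamma\beta_b+\tfrac{\gamma h}{2}-1\ge0.$$

*In that case, every generated sequence has the following properties.*

*(i) $(x_k)$ converges weakly to some $p\in S$, and $R_k\to0$. If $\lambda>0$, then $y_k\to B(p)$ and $z_k\to-B(p)$ strongly.*

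*(ii) If $\Delta>0$, then $\sum_k\big(R_k^2+\|y_k-y_{k-1}\|^2+\|z_k-z_{k-1}\|^2\big)<\infty$.*

*(iii) $R_n=o(n^{-\theta})$, and for $n\ge m\ge1$,*

$$R_n\le CR_m,\qquad R_n\le C\,\frac{\operatorname{dist}(x_m,S)+R_m}{(n-m+1)^{\theta}}.$$

*The constant $C$ depends only on the parameters and on a Lipschitz constant $\Lambda$ of the regular operator on a ball centered in $S$ that contains the iterates.*

*(iv) If $\operatorname{dist}(x_k,S)=O(\|r_k\|)$, for instance if $A$ is strongly monotone, then $(x_k)$ converges strongly at a geometric rate.*

*Properties (i) and (ii) persist when errors $\varepsilon_k$ with $\sum_k\|\varepsilon_k\|<\infty$ are added to the right-hand side of (1.2).*

### 3.1 Energy analysis

This subsection applies to any of the three algorithms that has a certificate. Fix $\rho$ such that Lemma 2.3 holds for both $M$ and $N$. The reference triple in the next statement is not required to solve (1.1).

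**Proposition 3.2.** *Let $(x_k,y_k,z_k)_{k\in\mathbb Z}$ be any sequence of triples that equals a fixed triple $(x^\circ,y^\circ,z^\circ)$ for all sufficiently negative $k$. For $\sigma\in[\rho,1]$, put*

$$g=Px+Fz+Gy-(y^\circ+z^\circ),\qquad u=\Omega_\sigma(x-x^\circ),$$

*and define the nonnegative numbers*

$$\phi_k=\langle z_k-z^\circ,x_k-x^\circ\rangle-\mu\|z_k-z^\circ\|^2,\qquad\psi_k=\langle y_k-y^\circ,x_k-x^\circ\rangle-\lambda\|y_k-y^\circ\|^2.$$

*Then, with $C$ depending only on the parameters,*

$$\sup_k\|u_k\|^2+\sum_k\Big(\Delta\|(Du)_k\|^2+\|(D^2u)_k\|^2+\Omega_\sigma(1)^2(\phi_k+\psi_k)\Big)\le C\Big(\sum_k\|(\Omega_\sigma g)_k\|\Big)^2.\tag{3.1}$$

Here $\Omega_\sigma$ acts through its power series in $\zeta$. Each term of $u$ and of $\Omega_\sigma g$ is therefore a finite sum involving only present and past indices.

*Proof.* Translating the variable, subtracting a linear function from $f$ and a constant from $B$, we may assume that the reference triple is $(0,0,0)$. Write $\Omega=\Omega_\sigma$. Choose $\tau\in[0,\frac12)$ with $\tau(1-\tau)=\eta$, and put $J=1-\tau D$. Then $|J|^2=\nu$ on the unit circle, and $JK$ has no zero in the closed unit disc.

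We claim that, for some $\kappa'>0$ depending only on the parameters, and all $n$,

$$\begin{aligned}\sum_{k\le n}\langle(JKu)_k,(J\Omega g)_k\rangle\ \ge\ &\kappa'\|u_n\|^2+\kappa\sum_{k\le n}\big(\Delta\|(Du)_k\|^2+\|(D^2u)_k\|^2\big)\\&+\Omega(1)^2\sum_{k\le n}(\phi_k+\psi_k).\end{aligned}\tag{3.2}$$

The left side is at most $C\|\Omega g\|_{\ell^1}\max_{k\le n}\|u_k\|$. Hence (3.2) gives first $\sup_k\|u_k\|\le C\|\Omega g\|_{\ell^1}$, and then (3.1).

**Truncation.** Suppose first that $\sigma<1$ and that both operators are regular. Inequality (3.2) involves only indices $k\le n$, so we are free to redefine the later terms. Continue $u$ by the recurrence

$$(JKu)_k=0\qquad(k>n),\tag{3.3}$$

and set $x=\Omega^{-1}u$, $y_k=B(x_k)$, $z_k=\nabla f(x_k)$. The terms of index at most $n$ are unchanged. Both $u$ and $x$ decay geometrically, and by regularity so do $y$ and $z$.

By (3.3) and Parseval's identity, the left side of (3.2) equals

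$$\int|\Omega|^2\operatorname{Re}\big\langle\nu\bar K(P\hat x+F\hat z+G\hat y),\hat x\big\rangle,$$

where the integral is the mean over the unit circle. Completing the square gives

$$\operatorname{Re}\langle\nu\bar KF\hat z,\hat x\rangle\ge\operatorname{Re}\langle M\hat z,\hat x-\mu\hat z\rangle-\frac{|\nu\bar KF-M|^2}{4\mu\operatorname{Re}M}\|\hat x\|^2.$$

The same holds with $(G,\hat y,N,\lambda)$ in place of $(F,\hat z,M,\mu)$. By (2.3), the integral is therefore at least

$$\kappa\big(\Delta\|Du\|_{\ell^2}^2+\|D^2u\|_{\ell^2}^2\big)+\langle|\Omega|^2Mz,x-\mu z\rangle_{\ell^2}+\langle|\Omega|^2Ny,x-\lambda y\rangle_{\ell^2}.$$

By Lemmas 2.2 and 2.3, the last two terms add up to at least $\Omega(1)^2\sum_k(\phi_k+\psi_k)$.

**The terminal term.** For real solutions of (3.3), the sum $\sum_{k>n}(D^2u)_k^2$ is a quadratic form in $(u_{n-1},u_n)$ that does not depend on $n$. It is positive definite. Indeed, if it vanishes, then $(u_k)_{k\ge n-1}$ is affine and tends to zero, so it is zero. Applying this to each coordinate in an orthonormal basis gives

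$$\kappa\sum_{k>n}\|(D^2u)_k\|^2\ge\kappa'\|u_n\|^2.$$

This proves (3.2) in the present case.

**Approximation.** If $B$ is not regular, then $\nabla f$ is. For $\delta>0$, the Yosida approximation $(B^{-1}+\delta\,\mathrm{Id})^{-1}$ is regular and satisfies (A2). Apply (3.2) to this operator and to the triples $(x_k+\delta y_k,\,y_k,\,\nabla f(x_k+\delta y_k))$.

If $\partial f$ is not regular, then $B$ is regular and $\mu=0$. Use instead the Moreau envelope of $f$ of index $\delta$, and the triples $(x_k+\delta z_k,\,B(x_k+\delta z_k),\,z_k)$.

Inequality (3.2) involves finitely many nonzero vectors, and $\kappa,\kappa'$ are independent of $\delta$ and $\sigma$. We may thus let $\delta\to0$, and finally $\sigma\to1$. ∎

**Proposition 3.3.** *If one of the three algorithms has a certificate, then it satisfies (i)–(iv) of Theorem 3.1, including the statement on errors.*

*Proof.* In the first two steps we allow a summable right-hand side $\varepsilon_k$ in (2.1).

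**Estimates.** Let $p\in S$, and choose a triple $(p,y^\circ,z^\circ)$ with $y^\circ+z^\circ=0$. Extend the sequence to $k<0$ by this triple. Apply (3.1) with $\sigma=\rho$, so that $\Omega_\sigma=1$. Since $g_k=0$ for $k<0$ and $g_k=\varepsilon_k$ for $k\ge2$, we obtain

$$\sup_k\|x_k-p\|^2+\sum_k\big(\Delta\|v_k\|^2+\|(Dv)_k\|^2+\phi_k+\psi_k\big)\le CE^2,\tag{3.4}$$

where

$$E=\sum_{k=0}^1\big(\|x_k-p\|+\|y_k-y^\circ\|+\|z_k-z^\circ\|\big)+\sum_{k\ge2}\|\varepsilon_k\|.$$

Thus $(x_k)$ is bounded and $(Dv)_k\to0$. For each fixed $j\ge1$, it follows that $jv_k=x_{k+j}-x_k+o(1)$. Hence $\limsup\|v_k\|\le CE/j$, and so $v_k\to0$.

From now on, constants may depend on $\Lambda$. If the regular operator is $B$, then $F=1+aD$, and

$$(1+aD)r=\varepsilon-Px+(F-G)y.$$

If it is $\nabla f$, then $G=1+bD$, and $(1+bD)r=\varepsilon-Px+(G-F)z$. Both $P$ and $F-G$ are products of $D$ with a polynomial of degree at most one. So in either case there is $\omega\in[0,1)$ such that

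$$\|r_k\|\le\omega\|r_{k-1}\|+C(\|v_k\|+\|v_{k-1}\|)+\|\varepsilon_k\|\qquad(k\ge2).\tag{3.5}$$

Moreover, since $y+z=r$,

$$\|(Dy)_k\|+\|(Dz)_k\|\le CR_k\qquad(k\ge1).\tag{3.6}$$

Therefore $R_k\to0$, and (ii) follows from (3.4)–(3.6). The strong limits in (i) follow from $\lambda\|y_k-y^\circ\|^2\le\langle r_k,x_k-p\rangle\to0$.

**Convergence of $(x_k)$.** By (A4), $A$ is maximally monotone. Since $r_k\to0$, every weak cluster point of $(x_k)$ lies in $S$.

Let $p,p'$ be two such points, with triples $(p,y^\circ,z^\circ)$ and $(p',y',z')$ chosen as above. Put $q=p'-p$ and $w=z'-z^\circ=y^\circ-y'$. We have $\langle w,q\rangle\ge\mu\|w\|^2$ and $-\langle w,q\rangle\ge\lambda\|w\|^2$. Hence $\langle w,q\rangle=0$ and $\mu w=\lambda w=0$. Denoting by $\phi'_k,\psi'_k$ the quantities attached to $p'$, we find

$$\phi_k-\phi_k'=\langle z_k-z^\circ,q\rangle+\langle x_k-p,w\rangle,\qquad\psi_k-\psi_k'=\langle y_k-y^\circ,q\rangle-\langle x_k-p,w\rangle.$$

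By (3.4), both sequences are summable. Taking the scalar product of the iteration with $q$, we deduce that

$$P\langle x-p,q\rangle+(G-F)\langle x-p,w\rangle$$

is summable. Write $G-F=DQ$, with $Q$ a polynomial. By telescoping, the sequence $(D+\gamma)\langle x-p,q\rangle+Q\langle x-p,w\rangle$ converges. Since $v_k\to0$, so does $\langle x_k-p,\gamma q+Q(1)w\rangle$. Its limits along the subsequences defining $p$ and $p'$ are $0$ and $\gamma\|q\|^2$. Thus $p=p'$, which proves (i).

**Comparison with a past iterate.** From here on, $\varepsilon=0$. Fix $m\ge1$. Take the triple of index $m-1$ as reference, and replace all earlier triples by it. For this modified sequence, (2.1) and (3.6) give

$$g_k=0\quad(k<m),\qquad\|g_m\|\le CR_m,\qquad g_k=-r_{m-1}\quad(k>m).$$

So $Dg$ is supported on $\{m,m+1\}$, and $\Omega_1g=(1-\rho\zeta)^{-1}Dg$ has $\ell^1$ norm at most $CR_m$. Inequality (3.1) with $\sigma=1$ yields $\sup_k\|u_k\|\le CR_m$. For $k\ge m$ we have $v_k=u_k-\rho u_{k-1}$. Together with (3.5), this gives

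$$R_n\le CR_m\qquad(n\ge m\ge1).\tag{3.7}$$

**Rates.** Return to (3.4), with $p$ the projection of $x_1$ onto $S$. This point lies in the ball defining $\Lambda$, so $E\le C(\operatorname{dist}(x_1,S)+R_1)$. By (3.5),

$$\sum_{k=1}^nR_k^2\le C\Big(R_1^2+\sum_{k=1}^n\|v_k\|^2\Big).\tag{3.8}$$

If $\Delta>0$, the right side is at most $C(R_1^2+E^2)$. By (3.7), $nR_n^2\le C\sum_{n/2\le k\le n}R_k^2$. Hence $nR_n^2$ is at most $C(R_1^2+E^2)$ and tends to zero.

If $\Delta=0$, summation by parts and (3.4) give

$$\sum_{k=0}^n\|v_k\|^2=\langle v_n,x_n-p\rangle-\sum_{k=0}^n\langle(Dv)_k,x_{k-1}-p\rangle\le CE^2+CE\sum_{k=0}^n\|(Dv)_k\|.$$

Since $\|Dv\|_{\ell^2}\le CE$, this quantity is at most $CE^2\sqrt n$, and it is $o(\sqrt n)$. By (3.7) and (3.8), $nR_n^2$ is at most $C(R_1^2+E^2)\sqrt n$, and it is $o(\sqrt n)$.

This proves the rates in (iii) for $m=1$. Shifting the indices gives the general case.

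Finally, under the assumption of (iv), property (iii) provides $n_0$ such that $R_{m+n_0}\le R_m/2$ for all large $m$. Thus $\|v_k\|$ decays geometrically, and (iv) follows. ∎

### 3.2 Proof of Theorem 3.1

Necessity is Lemma 2.1. For sufficiency, we construct a certificate. Take

$$c=b+2\lambda\gamma,\qquad N_0=\operatorname{Re}(\bar KG)=1+\Big(bc+\frac{b+c}2\Big)t,\qquad N=\nu N_0.\tag{3.9}$$

We leave $\eta$ free for the moment, for use in Section 4. With this choice,

$$\gamma(e-\tfrac12)-1=\Delta+\lambda\gamma^2,\qquad\operatorname{Im}(\bar KG)=-2\lambda\gamma\operatorname{Im}D.$$

For $\lambda>0$, the first fraction in (2.3) thus equals $\nu\lambda\gamma^2t(1-t/4)/N_0$. For $\lambda=0$, its numerator vanishes. Using $N_0\ge1$ and (2.4), we get

$$\nu\operatorname{Re}(\bar KP)-\frac{|\nu\bar KG-N|^2}{4\lambda N}\ge\nu\,\Gamma(t),\qquad\Gamma(t):=\Delta t+\Big(\frac e2+\frac{\lambda\gamma^2}4\Big)t^2.\tag{3.10}$$

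Now take $\eta=0$ and $M=\bar KF=1+aD+c\bar D+act$. Both $M$ and $N$ are admissible, and (2.3) holds with $\kappa=\frac12$. Proposition 3.3 concludes the proof. ∎

**Remark 3.4.** If $\gamma\beta_b\ge1$ and $\nabla f$ is regular, then (DINAAM) converges for every maximally monotone $B$, every $\beta_f\ge0$ and every $h>0$, with $R_k=o(k^{-1/2})$. This includes skew-symmetric operators and normal cones.

## 4 An inertial proximal-gradient algorithm

**Theorem 4.1.** *Assume (A1)–(A4), with $\nabla f$ $L$-Lipschitz. For every $h>0$, the conditions*

$$\Delta=\lambda\gamma^2+\gamma\beta_b+\tfrac{\gamma h}2-1\ge0,\qquad Lh(h+2\beta_f)<2(2+\gamma h)\tag{4.1}$$

*are necessary for universal convergence of (DINAAM-split). If $h\le\beta_f$, they are also sufficient, and properties (i)–(iv) of Theorem 3.1 then hold, together with the statement on errors.*

*Proof.* **Necessity.** The first condition comes from Lemma 2.1. If the second fails, then $q=2(2+\gamma)/(1+2a)\le L$. For $f(x)=qx^2/2$ on $\mathbb R$ and $B=0$, the sequence $x_k=(-1)^k$ solves (2.1).

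**Reduction.** Assume (4.1) and $a\ge1$. Choose $c$ and $N$ as in (3.9), and put

$$W=\bar KF=(1-eD)(1+aD)=1+(a-e)D+ae\,t\zeta,$$

$$w_0=-W(-1)=(2e-1)(2a+1).$$

We shall find $\eta$ and $M$, with $M(1)=1$, such that $M$ and $N$ are admissible and

$$M(-1)=(1-4\eta)w_0,\qquad\Theta(t):=\frac{|\nu W-M|^2}{4\nu t^2\operatorname{Re}M}\ \text{ is nondecreasing on }(0,4].\tag{4.2}$$

These properties give $\Theta\le\Theta(4)=w_0/16$. On the other hand, $\Delta\ge0$ implies $\Gamma(t)\ge\Gamma(4)t^2/16$, and $\Gamma(4)=2(2e-1)(2+\gamma)$. By (3.10), the left side of (2.3) is then at least

$$\nu\Big(\Gamma(t)-\frac{Lw_0}{16}t^2\Big)\ge(1-4\eta)\Big(1-\frac{L(1+2a)}{2(2+\gamma)}\Big)\Gamma(t).$$

By (4.1), this yields a certificate, and Proposition 3.3 applies.

In both cases below, $\operatorname{Re}M$ is a positive concave function of $t\in[0,4]$, so $t/\operatorname{Re}M$ is nondecreasing.

**Case $e\le a+\frac12$.** Take $\eta=0$, so that $N=N_0$ is admissible. Set

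$$\delta=\tfrac12\big(a-e+\tfrac12\big)\ge0,\qquad m=ae-\delta,$$

$$M=W+mtD=1+(a-e)D+t(m+\delta\zeta).$$

The coefficients of $\zeta^{-1},\zeta,\zeta^2$ in $M$ are $-m$, $\frac12-m$ and $-\delta$. Since $e\ge1$, we have $m\ge\frac a2+\frac14>\frac12$. Hence $M$ is admissible. Its real part is a polynomial in $t$ of degree at most two, whose coefficient of $t^2$ is $-\delta/2$. Finally,

$$M(-1)=1+2(a-e)+4(m-\delta)=w_0,\qquad\Theta(t)=\frac{m^2t}{4\operatorname{Re}M}.$$

This proves (4.2).

**Case $e>a+\frac12$.** Set

$$\eta=\frac{e-a-\frac12}{w_0-1},\qquad m=ae-\eta,\qquad M=1+(a-e)D+mt.$$

Since $a\ge1$, we have $0<\eta\le\frac{e-3/2}{6e-4}<\frac16$. The polynomial $N=\nu N_0$ is concave in $t$, and its value at $t=4$ is

$$(1-4\eta)(1+2b)(2e-1)\ge\frac{(2e+2)(2e-1)}{6e-4}\ge1.$$

So $N$ is admissible by (T).

The coefficients of $\zeta^{-1}$ and $\zeta$ in $M$ are $-m$ and $-\big((a-1)e+a-\eta\big)$. Both are negative, so $M$ is admissible. Its real part is affine in $t$, and

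$$M(-1)=w_0-4\big(e-a-\tfrac12\big)-4\eta=(1-4\eta)w_0.$$

Put $s=1-\eta\big(\frac1a-\frac1e\big)\in[1-\eta,1]$. Then

$$\nu W-M=t(ae\,\zeta-\eta W-m)=-ae\,tD(s-\eta D),$$

and therefore

$$\Theta(t)=\frac{a^2e^2}4\cdot\frac t{\operatorname{Re}M}\cdot\frac{s^2-\eta(s-\eta)t}{1-\eta t}.$$

The last factor is nonnegative, and its derivative has the sign of $\eta-s(1-s)\ge0$. This proves (4.2) and completes the proof. ∎

### 4.1 Determining the time step

The second inequality in (4.1) is equivalent to $h<h^*$, where

$$h^*=\frac{\gamma-L\beta_f+\sqrt{(\gamma-L\beta_f)^2+4L}}{L}.$$

For large $L$, the restriction $h\le\beta_f$ follows automatically.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $\lambda\gamma^2+\gamma\beta_b\ge1$ and $3L\beta_f^2\ge4+2\gamma\beta_f$. Then (DINAAM-split) is universally convergent if and only if $h<h^*$.*

*Proof.* The assumptions give $\Delta>0$ for all $h>0$, and $h^*\le\beta_f$. ∎

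For example, the values $\lambda=5$, $\gamma=0.9$, $L=100$, $\beta_f=0.5$ of [3, Example 6.1] give the exact threshold $h^*\approx0.0392$, for every $\beta_b\ge0$.

### 4.2 Case $h>\beta_f$

Theorem 4.1 shows that, for $h\le\beta_f$, every obstruction to convergence is detected by a linear problem. For every larger step, (4.1) can hold while a nonlinear problem produces a cycle.

**Proposition 4.3.** *Let $h>\beta_f\ge0$ and $L>0$. There exist $\gamma,\beta_b,\lambda>0$ with $\Delta>0$, and data on $\mathbb R^2$ satisfying the standing assumptions, for which (DINAAM-split) has a nonconstant periodic orbit. If $Lh(h+2\beta_f)\le4$, these parameters satisfy (4.1).*

*Proof.* Here $0\le a<1$. For an integer $n\ge3$, set

$$\vartheta=\frac{2\pi}n,\qquad x_k=\exp(ik\vartheta),\qquad\delta=\frac{L(1-a)}2,\qquad q=\delta\exp(-ia\vartheta/2).$$

We use the interpolation theorem of Taylor, Hendrickx and Glineur [19]. It states that finitely many points $x_j$, gradients $z_j$ and values $f_j$ come from a convex function with $L$-Lipschitz gradient if and only if

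$$f_k\ge f_j+\langle z_j,x_k-x_j\rangle+\frac1{2L}\|z_k-z_j\|^2\qquad\text{for all }j,k.$$

For $z_k=qx_k$ and $f_k=0$, dividing by $|x_k-x_j|^2/2$ shows that these inequalities follow from

$$\operatorname{Re}q-|\operatorname{Im}q|\cot(\vartheta/2)\ge|q|^2/L.$$

The left side tends to $\delta(1-a)$ as $n\to\infty$, while the right side equals $\delta(1-a)/2$. So for large $n$ there is such a function $f$ with $\nabla f(x_k)=qx_k$.

Evaluate all symbols at $\zeta=\exp(-i\vartheta)$. Then $(x_k)$ solves (2.1) with $B(x)=wx$, where $w=-(P+Fq)/G$. Take $\gamma=2/b$ and let $b\to\infty$, with $n$ fixed. We obtain

$$\frac{|G|^2}{b}\operatorname{Re}w\ \longrightarrow\ \operatorname{Re}\big(D(1+aD)q\big)-\frac{t^2}2.$$

Since $D=i\vartheta+\vartheta^2/2+O(\vartheta^3)$, this limit equals $\frac12\delta(1-a)\vartheta^2+O(\vartheta^3)$. Choosing first $n$ and then $b$ large, we get $\operatorname{Re}w>0$. Thus $B$ is cocoercive with $\lambda=\operatorname{Re}w/|w|^2>0$. It is also strongly monotone, so $S\ne\emptyset$. Finally, $\Delta>\gamma b-1=1$. ∎

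**Remark 4.4.** We do not determine the exact region for $h>\beta_f$. However, the conclusions (i)–(iv) hold for any $h>0$ and $\beta_f\ge0$ such that

$$L(h+2\beta_f)(h+2\beta_b+4\lambda\gamma)<4\Delta,$$

that is, $Lw_0<4\Delta$. Indeed, use (3.9) with $\eta=0$ and $M=(1+c\bar D)(1+aD)$. Then $W=\zeta M$. Also $|M-\frac{w_0+1}2|\le\frac{w_0-1}2$, which gives $|M|^2\le w_0\operatorname{Re}M$. The last fraction in (2.3) is thus at most $Lw_0t/4$, and (3.10) yields a certificate.

## 5 A variant of the proximal-gradient algorithm

When the implicit step is taken on $f$, the characterization needs no restriction on $h$ or $\beta_f$.

**Theorem 5.1.** *Assume (A1)–(A4), with $\lambda>0$. Then (DINAAM-split-var) is universally convergent if and only if*

$$\Delta=\lambda\gamma^2+\gamma\beta_b-\tfrac{\gamma h}2-1\ge0,\qquad h(h+2\beta_b)<2\lambda(2+\gamma h).\tag{5.1}$$

*In that case, properties (i)–(iv) of Theorem 3.1 hold, together with the statement on errors.*

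*Proof.* **Necessity.** Lemma 2.1 gives the first condition. Applied with $\xi=-1$, it also gives the second, because $\Phi(-1)=\lambda-\frac{1+2b}{2(2+\gamma)}$.

**Choice of $c$, $\eta$ and $M$.** Assume (5.1), and take $e=b+2\lambda\gamma$. We first check that $c=e-1\ge0$. Otherwise $2\lambda\gamma<1-b$, and $\Delta\ge0$ gives $2\le\gamma(2\lambda\gamma+2b-1)<\gamma b$. Then (5.1) leads to the contradiction

$$1+2b<2\lambda\gamma(1+2/\gamma)<(1-b)(1+b)\le1.$$

Take $\eta=0$ and $M=\bar KF$, which is admissible as in Section 3.2. By (2.4),

$$\operatorname{Re}(\bar KP)=(\Delta+\lambda\gamma^2)t+\tfrac e2t^2.$$

It remains to choose $N$. Put $d=2\lambda-b$.

**Case $d>0$.** Take $N=|K|^2=1+cet$. Since $G-K=-D(2\lambda\gamma+bD)$,

$$\frac{|\bar KG-N|^2}{N}=|G-K|^2=t(4\lambda^2\gamma^2+bet).$$

The left side of (2.3) equals $\Delta t+\frac{ed}{4\lambda}t^2$, so we have a certificate.

**Case $d\le0$.** Put $H=G+2\lambda P=K+dD^2$. Since $\bar KD^2=t(eD-1)$, we have

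$$N:=\operatorname{Re}(\bar KH)=1+cet+dt\Big(\frac{et}2-1\Big),\qquad\operatorname{Im}(\bar KH)=d\,e\,t\operatorname{Im}D.$$

The polynomial $N$ is concave in $t$. Its value at $t=4$ is $(2e-1)\big(4\lambda(2+\gamma)-1-2b\big)$, which exceeds $1$ by (5.1). So $N$ is admissible by (T).

By (2.2),

$$|H|^2-|G|^2=4\lambda|P|^2\Phi=4\lambda t\big(\Delta'+2(1+\gamma)|d|(1-t/4)\big),$$

where $\Delta'=(2+\gamma)\big(\lambda(2+\gamma)-b-\frac12\big)>0$. Consequently,

$$\begin{aligned}4\lambda N\operatorname{Re}(\bar KP)-|\bar KG-N|^2&=N^2-|KG|^2\\&=|K|^2(|H|^2-|G|^2)-d^2e^2t^3(1-t/4)\\&=4\lambda\Delta't|K|^2+|d|\,t(1-t/4)\Big[8\lambda(1+\gamma)|K|^2-|d|e^2t^2\Big].\end{aligned}$$

The bracket is nonnegative. Indeed, $|K|^2/t^2$ is decreasing in $t$, so

$$|K|^2\ge\frac{(2e-1)^2}{16}t^2\ge\frac{ce}4t^2,$$

while (5.1) and $e\ge2\lambda\gamma$ give $|d|<\lambda\gamma-\frac12\le\lambda\gamma c/e$.

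The left side of (2.3) is therefore at least $\Delta't|K|^2/N$. This dominates $\kappa(\Delta t+t^2)$ on $[0,4]$ for some $\kappa>0$. In both cases, Proposition 3.3 concludes the proof. ∎

## 6 Optimality of the rates

The change of exponent at $\Delta=0$ already occurs for linear operators.

**Theorem 6.1.** *Fix one of the three algorithms and parameters with $\Delta\ge0$. Let $(\epsilon_k)$ be any positive sequence tending to zero. There exist a bounded linear operator $B$ on $\ell^2$ satisfying (A2), and initial points, such that with $f=0$,*

$$\limsup_{k\to\infty}\frac{k^{\theta}\min\{\|v_k\|,\|r_k\|\}}{\epsilon_k}=+\infty.$$

*Proof.* The function $\frac{G(\xi)}{P(\xi)}-\frac1{\gamma(1-\xi)}$ is holomorphic near $1$, and

$$\operatorname{Re}\frac1{1-\xi}=\frac12-\frac{|\xi|^2-1}{2|1-\xi|^2}.$$

For $\delta\in(0,1)$, set $\xi_n=(1+\frac1n)\exp(i\delta n^{-\theta})$, so that $|1-\xi_n|\sim\delta n^{-\theta}$. Compare $\Phi(\xi_n)$ with $\Phi(\xi_n/|\xi_n|)$, and use (2.2). For large $n$, and with $C$ independent of $\delta$, this gives

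$$\Phi(\xi_n)\le C\Big(\Delta+\delta^2n^{-2\theta}+\frac1n\Big)-\frac{n^{2\theta-1}}{2\gamma\delta^2}.$$

Fix $\delta$ small. The right side is then negative for large $n$, both when $\Delta>0$, $\theta=\frac12$ and when $\Delta=0$, $\theta=\frac14$.

Lemma 2.1 provides planar operators $B_n(x)=w_nx$, with $|w_n|\sim\gamma|1-\xi_n|$, and orbits $x_k=\xi_n^{-k}$. At step $n$ we have $|x_n|\ge\frac13$. So there is $c_0>0$ such that $|v_n|=|1-\xi_n||x_n|$ and $|r_n|=|w_n||x_n|$ are both at least $c_0n^{-\theta}$ for all large $n$.

Choose large integers $n_1<n_2<\cdots$ with $\epsilon_{n_j}\le4^{-j}$. Let $B$ be the orthogonal direct sum of the $B_{n_j}$, and consider the orbit $x_k=(2^{-j}\xi_{n_j}^{-k})_{j\ge1}$. At $k=n_j$, the quotient in the statement is at least $c_02^j$. ∎

## 7 Conclusion, perspectives

Under (A1)–(A4), we have determined the convergence regions of (DINAAM) and (DINAAM-split-var), and that of (DINAAM-split) for $h\le\beta_f$, together with the optimal last-iterate rates in these regions. The two geometric dampings play different roles. The Newton correction of $B$ can replace cocoercivity when $B$ is treated implicitly, whereas the Hessian damping of $f$ does not enter the damping margin.

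Two questions remain open here. The first is the exact region of (DINAAM-split) for $h>\beta_f$, where Proposition 4.3 shows that nonlinear cycles must be taken into account. The second is whether (DINAAM) keeps these properties when both operators are set-valued.
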